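# Lévy and reflection inequalities for reversible Markov processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S_t=\int_0^t f(X_s)\,ds$, where $X$ is a stationary reversible Markov process and $f$ takes values in a separable Banach space. We prove that $P\{\sup_{s\le t}\|S_s\|>8x\}\le 16\,P\{\|S_t\|>x\}$. More generally, the increments of $S$ on a regular grid control its oscillations between the grid points, with the same constants. No spectral gap, mixing or moment assumption is made. It follows that, for such functionals, convergence of the finite-dimensional distributions to those of a continuous process implies convergence in law for the uniform norm. For real $f$ and an independent exponential horizon, we also prove an inequality form of the reflection principle, which is an equality for Brownian motion.

**Mathematics Subject Classification.** 60E15, 60F17, 60J55.

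## 1. Introduction

Consider a stationary Markov process $(X_t)_{t\in\mathbb R}$ with marginal law $\pi$ on a standard Borel space $E$. We assume that it is jointly measurable and reversible, with a selfadjoint, strongly continuous semigroup $P_t=e^{tL}$ on $L^2(\pi)$. Let $f$ be a measurable map from $E$ to a real separable Banach space $\mathbb B$, such that $\int_0^1\|f(X_s)\|\,ds<\infty$ almost surely. These are our *standing assumptions*. Put

$$S_t=\int_0^t f(X_s)\,ds,\qquad R[a,b]=\sup_{a\le s,s'\le b}\|S_s-S_{s'}\|.$$

When $f$ is centered, $t^{-1}S_t$ is the error of a simulation of length $t$.

Lezaud [14] proved Chernoff and Berry–Esséen bounds for this error in order to decide when a simulation can be stopped. His bounds concern a time fixed in advance, as do their extensions in [6, 8, 10, 22, 23]. But the decision to stop is usually taken by watching the trajectory. One then needs to control the whole path of $S$. Likewise, the asymptotic justification of stopping rules rests on functional limit theorems [9]. We show that, under the standing assumptions, control at fixed times always yields control of the path.

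For independent symmetric summands, such a transfer is given by Lévy's inequality. Montgomery-Smith [18] showed that identical distribution can replace symmetry: sums of i.i.d. vectors satisfy

$$P\{\max_{k\le n}\|S_k\|>30x\}\le 9P\{\|S_n\|>x\}.$$

Related inequalities hold for exchangeable sequences [20] and, with extra terms, under uniform mixing [19].

For reversible processes, maximal inequalities go back to Kipnis and Varadhan [13]. Those of Wu [21] and of Longla, Peligrad and Peligrad [15] rest on the forward-backward martingale decomposition of Lyons and Zheng [16]; see also [17]. These results bound the maximum in terms of moments. To our knowledge, no comparison of the tail probabilities themselves was available, even for a bounded real function of a process with a spectral gap. Our main result is such a comparison.

**Theorem 1.1.** *Under the standing assumptions, for all $h>0$, all integers $N\ge1$ and all $x\ge0$,*

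$$P\Big\{\max_{0\le r<N}R[rh,(r+1)h]>8x\Big\}\le16\,P\Big\{\max_{0\le r<N}\|S_{(r+1)h}-S_{rh}\|>x\Big\}.\tag{1.1}$$

*In particular, for all $t>0$,*

$$P\Big\{\sup_{0\le s\le t}\|S_s\|>8x\Big\}\le16\,P\{\|S_t\|>x\}.\tag{1.2}$$

**Remark 1.2.** By (1.2), every bound on the tail of $\|S_t\|$ holds at an arbitrary random time $\tau\le t$, up to the factors $8$ and $16$. In an exponential bound, the factor $8$ changes the constant in the exponent. Integrating (1.2) gives

$$E\sup_{0\le s\le t}\|S_s\|^p\le16\cdot8^p\,E\|S_t\|^p\qquad\text{for all }p>0.$$

This includes the range $p\le1$, where Doob's moment inequality fails. If the initial law $q$ has a density of $L^2(\pi)$-norm $N_q$, the bounds transfer through $P_q(A)\le N_qP(A)^{1/2}$.

**Remark 1.3.** Reversibility cannot be dropped. Take the walk on $\mathbb Z/m\mathbb Z$ which jumps by $+1$ at rate one (compare [14], Rem. 1.4). Let $f(y)=\phi(y/m)$, where $\phi\neq0$ is continuous, $1$-periodic and of mean zero. As $m\to\infty$, the law of large numbers gives $S_m/m\to0$ in probability, whereas $R[0,m]/m$ tends to a positive constant.

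A functional limit theorem normally requires two proofs, one for the finite-dimensional distributions and one for tightness. For reversible processes, tightness is obtained in [13, 15, 21] from second moments and conditions on the growth of the variance. For martingales with a continuous limit, Aldous [1] showed that it follows from uniform integrability. Since the constants in (1.1) do not depend on $N$, no such condition is needed here.

**Theorem 1.4.** *For each $k$, let $(X^k,f_k)$ satisfy the standing assumptions, with the same space $\mathbb B$, and let $S^k_s=\int_0^sf_k(X^k_u)\,du$. Suppose that the finite-dimensional distributions of $(S^k_s)_{0\le s\le1}$ converge to those of a process $W$ with continuous paths. Then $S^k$ converges in law to $W$ in $C([0,1],\mathbb B)$.*

Any normalization of time and space can be absorbed in $(X^k,f_k)$. The limit need not be Gaussian, self-similar or integrable. In the diffusive case, we obtain a necessary and sufficient condition for the Kipnis–Varadhan invariance principle in any separable Banach space.

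**Corollary 1.5.** *Under the standing assumptions, suppose that $X$ is ergodic and that $\xi(f)\in L^2(\pi)$ for all $\xi\in\mathbb B^*$. Then $(t^{-1/2}S_{ts})_{0\le s\le1}$ converges in law in $C([0,1],\mathbb B)$ to a possibly degenerate Brownian motion, as $t\to\infty$, if and only if the laws of $t^{-1/2}S_t$, $t\ge1$, are tight in $\mathbb B$.*

For Brownian motion, Lévy's inequality comes from an exact identity, the reflection principle. We show that this identity survives as an inequality, with no loss in the constant, when the horizon is exponential. Below, $*$ denotes convolution on $\mathbb R$, and $0\cdot\infty=0$.

**Theorem 1.6.** *Under the standing assumptions, let $f$ be real, let $T$ be an exponential time independent of $X$, and put $M=\sup_{0\le s\le T}S_s$. For all Borel functions $g,h\ge0$ vanishing on $(-\infty,0]$,*

$$\Big(E\int_0^Mg(a)\,h(a-S_T)\,da\Big)^2\le E\big[g*g(S_T)\big]\;E\big[h*h(-S_T)\big].\tag{1.3}$$

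*Consequently, for all $\varepsilon>0$,*

$$P\Big\{|S_T|<\varepsilon\sup_{0\le s\le T}|S_s|\Big\}\le25\,\varepsilon.\tag{1.4}$$

*If moreover $f\in L^1(\pi)$ and $\pi(f)=0$, then*

$$E\sup_{0\le s\le T}S_s\le E|S_T|,\tag{1.5}$$

*and the constant $1$ in (1.5) is optimal.*

If $S$ is replaced by a Brownian motion, then $S_T$ has a density $p(z)=\frac\gamma2e^{-\gamma|z|}$. The reflection principle reads $P\{M\ge a,\ a-S_T\in db\}=p(a+b)\,db$ for $a,b>0$, so (1.3) becomes an equality for all $g$ and $h$.

Inequality (1.4) is an anti-concentration bound. It compares the endpoint and the maximum on the same path, whereas (1.2) compares their laws. We do not know whether (1.4) and (1.5) hold at a deterministic time.

**Example 1.7** (Empirical processes). Let $\mathcal H$ be a countable class of functions with a $\pi$-integrable envelope. Apply Theorem 1.1 to finite subclasses and let them increase to $\mathcal H$. Then (1.1) holds for the norm $\sup_{\phi\in\mathcal H}|\int\phi(X_s)\,ds|$, without any entropy condition. This covers the Ornstein–Uhlenbeck process and the reversible jump processes and diffusions considered in [14].

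**Example 1.8** (Random scenery). Let $(V_t)$ be a symmetric continuous-time random walk on $\mathbb Z^d$, and let $(\omega_z)$ be an independent stationary field. The field seen from $V_t$ is a stationary reversible Markov process, so Theorems 1.1 and 1.4 apply to $\int_0^t\omega_{V_s}\,ds$. Hence any finite-dimensional limit theorem of Kesten–Spitzer type [12] with a continuous limit is a functional limit theorem. This holds under the joint law of the walk and the scenery, whatever the dependence and the tails of the scenery.

The paper is arranged as follows. Section 2 proves the discrete-time form of Theorem 1.1. Section 3 proves (1.3) on a finite state space, using the perturbed generator studied in [14]. Section 4 passes to general processes and completes the proofs. It also treats unlimited horizons. Appendix A extends the Lévy inequality to products of matrices and to random fields.

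## 2. Lévy-type bound for reversible Markov chains

We first isolate what is needed from reversibility. Let $(Z_i)_{i\in\mathbb Z}$ be a $\mathbb B$-valued sequence with stationary increments. We say that it has the *mirror property* if there are increasing $\sigma$-fields $\mathcal F_i$ and decreasing $\sigma$-fields $\mathcal G_i$ as follows. For all $i$ and all $m\ge0$, the variable $Z_i-Z_{i-m}$ is $\mathcal F_i$-measurable, the variable $Z_{i+m}-Z_i$ is $\mathcal G_i$-measurable, and

$$\operatorname{Law}(Z_{i+m}-Z_i\mid\mathcal F_i)=\operatorname{Law}(Z_i-Z_{i-m}\mid\mathcal G_i)\quad\text{a.s.}\tag{2.1}$$

The idea of the proof is that small increments of length $n$ make the path nearly periodic. Property (2.1) then makes it nearly affine, and a periodic affine function is constant.

The use of two martingales running in opposite directions comes from [16]. Intersecting two sets of large probability is also the basic device of [18]. The passage from most second differences to a global conclusion is in the spirit of linearity testing [4].

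Fix integers $n,N\ge1$ and a number $x\ge0$. For $j\in\mathbb Z$, let

$$A_j=\Big\{\max_{0\le r<N}\|Z_{j+(r+1)n}-Z_{j+rn}\|>x\Big\}.$$

These events have a common probability $\alpha$. On a given sample path, we call $j$

- *forward good* if $P(A_j\mid\mathcal F_i)<1/2$ for all $i\in\mathbb Z$;
- *backward good* if $P(A_j\mid\mathcal G_i)<1/2$ for all $i\in\mathbb Z$.

By Doob's weak inequality, each property fails with probability at most $2\alpha$. Each implies, almost surely, that $A_j$ does not occur, because $A_j\in\mathcal G_j\cap\mathcal F_{j+Nn}$.

For $0\le i\le n$ and $1\le l\le n$, we call the pair $(i,l)$ *admissible* if $i-l$ is forward good and $i+l-n$ is backward good. Let $i^+$ be the representative of $i+l$ modulo $n$ in $\{1,\dots,n\}$. Let $i^-$ be that of $i-l$ in $\{0,\dots,n-1\}$.

**Lemma 2.1.** *Almost surely, for every $0\le r<N$ and every admissible pair $(i,l)$, the vectors $z_k=Z_{rn+k}$ satisfy*

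$$\|z_{i^+}+z_{i^-}-2z_i\|\le4x.$$

*Proof.* Put $m=n-l$, and let $\mu$ be the common value of the two sides of (2.1) at time $rn+i$.

The increment $z_{i+m}-z_{i-l}$ is one of those defining $A_{i-l}$, and $z_i-z_{i-l}$ is $\mathcal F_{rn+i}$-measurable. Therefore

$$\mu\{w:\|z_i-z_{i-l}+w\|>x\}\le P(A_{i-l}\mid\mathcal F_{rn+i})<1/2.$$

In the same way, $z_{i+l}-z_{i-m}$ is one of the increments defining $A_{i+l-n}$, so

$$\mu\{w:\|z_{i+l}-z_i+w\|>x\}\le P(A_{i+l-n}\mid\mathcal G_{rn+i})<1/2.$$

Some $w$ lies in neither set. Subtracting, we obtain

$$\|z_{i+l}+z_{i-l}-2z_i\|\le2x.$$

Now $i^+$ equals $i+l$ or $i+l-n$, and $A_{i+l-n}$ does not occur. Hence $\|z_{i^+}-z_{i+l}\|\le x$. Similarly, $i^-$ equals $i-l$ or $i-l+n$, and $A_{i-l}$ does not occur. Hence $\|z_{i^-}-z_{i-l}\|\le x$. □

**Lemma 2.2.** *Let $z_0,\dots,z_n\in\mathbb B$ and $\eta\ge0$. Suppose that, for each $i\in\{0,\dots,n\}$, more than $n/2$ indices $k\in\{1,\dots,n\}$ satisfy*

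$$\min_{0\le k'\le n}\|z_k+z_{k'}-2z_i\|\le\eta.$$

*Then the diameter of $\{z_0,\dots,z_n\}$ is at most $2\eta$.*

*Proof.* Let $\xi\in\mathbb B^*$ have norm at most one. Let $u$ and $v$ be the largest and the smallest of the numbers $\xi(z_i)$. Apply the hypothesis at an index where $u$ is attained. For more than $n/2$ indices $k$, we get

$$\xi(z_k)\ge2u-\eta-\xi(z_{k'})\ge u-\eta.$$

Likewise, $\xi(z_k)\le v+\eta$ for more than $n/2$ indices. One index satisfies both inequalities, so $u-v\le2\eta$. Take the supremum over $\xi$. □

**Theorem 2.3.** *If $(Z_i)$ has stationary increments and the mirror property, then for all $n,N\ge1$ and $x\ge0$,*

$$P\Big\{\max_{0\le r<N}\ \max_{0\le i,i'\le n}\|Z_{rn+i}-Z_{rn+i'}\|>8x\Big\}\le16\,P\Big\{\max_{0\le r<N}\|Z_{(r+1)n}-Z_{rn}\|>x\Big\}.$$

*Proof.* Let $K$ be the number of $j\in[-n,n-1]$ which are not forward good, plus the number of $j\in[-n+1,n]$ which are not backward good. Then $EK\le8n\alpha$, so

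$$P\{K\ge n/2\}\le16\alpha.$$

Suppose that $K<n/2$. For each $i\in\{0,\dots,n\}$, the pair $(i,l)$ is admissible for at least $n-K>n/2$ values of $l$. The map $l\mapsto i^+$ is a bijection of $\{1,\dots,n\}$. By Lemma 2.1, the hypothesis of Lemma 2.2 therefore holds with $\eta=4x$, simultaneously in all the blocks $r$. □

**Example 2.4** (Reversible chains). Let $(Y_i)$ be a stationary reversible chain, and let

$$Z_i-Z_{i-1}=\tfrac12\big(f(Y_{i-1})+f(Y_i)\big).$$

The mirror property holds with $\mathcal F_i=\sigma(Y_j:j\le i)$ and $\mathcal G_i=\sigma(Y_j:j\ge i)$. The half weights cannot be dropped in general. Indeed, for a chain alternating between two states with $f=\pm1$, ordinary sums of even length vanish.

Ordinary sums are covered for two-step samplers. Suppose that the stationary sequence $\dots,U_0,Y_1,U_1,Y_2,\dots$ is obtained by drawing alternately from the two conditional laws of a pair $(Y,U)$. Its law is invariant under reflection about each $U_i$. Hence $Z_i-Z_{i-1}=f(Y_i)$ has the mirror property, relative to the past and the future of $U_i$. Three cases are worth noting.

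- With $U$ constant, we recover Montgomery-Smith's inequality, with different constants.
- A lazy kernel $(I+Q)/2$, with $Q$ reversible, is obtained by taking for $U$ the unordered pair formed by $Y$ and one $Q$-step from $Y$.
- A random-scan Gibbs sampler is obtained by letting $U$ record the updated site and the values at the other sites.

## 3. Reflection bound for finite-state reversible Markov processes

In this section, $E$ is finite and $\pi$ charges every point. We write $\langle u,v\rangle=\pi(uv)$, and $M_f$ denotes multiplication by $f$.

**Theorem 3.1.** *Let $f:E\to\mathbb R$ vanish nowhere. Let $g,h\ge0$ be continuous, with compact support in $(0,\infty)$. Then (1.3) holds.*

The proof uses the spectral form of Kac's formula [11]. It also uses the splitting into positive and negative modes familiar from Wiener–Hopf factorization [2] and from forward-backward transport problems [3].

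*Proof.* Multiplying $L$ and $f$ by $ET$, we may assume that $ET=1$.

*The spectral decomposition.* Introduce the inner product and the operator

$$[u,v]=\langle u,(I-L)v\rangle,\qquad A=(I-L)^{-1}M_f.$$

We have $[u,Av]=\pi(fuv)$ and $[\mathbf 1,v]=\pi(v)$. Thus $A$ is invertible and selfadjoint for $[\cdot,\cdot]$. Let $(e_j)$ be an orthonormal eigenbasis, with eigenvalues $\beta_j\ne0$. The numbers $1/\beta_j$ are the values of $r$ for which the perturbed generator $L+rM_f$ has the eigenvalue $1$. Write $u_j=[u,e_j]$ and $c_j=[\mathbf 1,e_j]$.

For a bounded continuous function $H$, define

$$\psi(x)(y)=E_y\,H(x+S_T)\qquad(x\in\mathbb R),$$

$$v(x)(y)=E_y\big[H(x+S_T);\ x+M<0\big]\qquad(x<0).$$

Condition on the first jump or on $T$, whichever comes first. Both $u=\psi$ and $u=v$ satisfy

$$u(x)(y)=\int_0^\zeta e^{-(1-L(y,y))s}\Big(H(x+sf(y))+\sum_{z\ne y}L(y,z)\,u(x+sf(y))(z)\Big)ds.$$

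Here $\zeta=-x/f(y)$ if $u=v$ and $f(y)>0$, and $\zeta=\infty$ otherwise. The change of variable $x'=x+sf(y)$ shows that $u$ is $C^1$ and that $fu'=(I-L)u-H\mathbf 1$. In coordinates,

$$\beta_ju_j'=u_j-c_jH.\tag{3.1}$$

In particular $v'$ is bounded, so $v$ extends continuously to $0$. The integral equation gives $v(0)(y)=0$ whenever $f(y)>0$. Therefore

$$\sum_j\beta_jv_j(0)^2=\pi\big(f\,v(0)^2\big)\le0.\tag{3.2}$$

The only solution of (3.1) which is bounded on $\mathbb R$ is

$$\psi_j(x)=c_j\int_0^\infty H(x+\beta_js)e^{-s}\,ds.\tag{3.3}$$

Hence $EH(S_T)=[\mathbf 1,\psi(0)]=\sum_jc_j^2\int_0^\infty H(\beta_js)e^{-s}\,ds$. Write $\hat g(\lambda)=\int e^{-\lambda a}g(a)\,da$, and similarly for $h$. We deduce that

$$E[g*g(S_T)]=\sum_{\beta_j>0}\frac{c_j^2}{\beta_j}\,\hat g(1/\beta_j)^2,\qquad E[h*h(-S_T)]=\sum_{\beta_j<0}\frac{c_j^2}{|\beta_j|}\,\hat h(1/|\beta_j|)^2.\tag{3.4}$$

*Paths which reach the barrier.* Now take $H(z)=h(-z)$, and put $k=\psi-v$ on $(-\infty,0]$. For $a>0$,

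$$[\mathbf 1,k(-a)]=E\big[h(a-S_T);\ M\ge a\big].$$

By (3.1), $k_j(x)=k_j(0)e^{x/\beta_j}$. Since $k$ stays bounded as $x\to-\infty$, we have $k_j=0$ whenever $\beta_j<0$.

On the other hand, (3.3) gives $\psi_j(0)=0$ when $\beta_j>0$, and $\psi_j(0)=c_j|\beta_j|^{-1}\hat h(1/|\beta_j|)$ when $\beta_j<0$.

Thus $v_j(0)$ equals $-k_j(0)$ on the positive modes and $\psi_j(0)$ on the negative ones. By (3.2) and (3.4),

$$\sum_{\beta_j>0}\beta_jk_j(0)^2\le\sum_{\beta_j<0}|\beta_j|\,\psi_j(0)^2=E[h*h(-S_T)].\tag{3.5}$$

Finally,

$$E\int_0^Mg(a)h(a-S_T)\,da=\int_0^\infty g(a)\,[\mathbf 1,k(-a)]\,da=\sum_{\beta_j>0}c_j\,\hat g(1/\beta_j)\,k_j(0).$$

The Cauchy–Schwarz inequality, with (3.4) and (3.5), gives (1.3). □

**Example 3.2** (Two states). Let $X$ jump between $+1$ and $-1$ at rate $\lambda$. Take $f(y)=y$ and $ET=1$, and put $\beta=(1+2\lambda)^{-1/2}$. The operator $A$ has eigenvalues $\pm\beta$ and eigenvectors $\mathbf 1\pm\beta f$, so $E|S_T|=\beta$.

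The function $x\mapsto P_{\cdot}\{x+M\ge0\}$ is a bounded solution of $Au'=u$ on $x<0$. At the state $+1$, it tends to $1$ as $x\to0$. It therefore equals $e^{x/\beta}(\mathbf 1+\beta f)/(1+\beta)$. Hence

$$EM=\frac{\beta}{1+\beta}=\frac{E|S_T|}{1+\beta}.$$

Letting $\lambda\to\infty$ shows that the constant in (1.5) cannot be lowered.

## 4. Lévy and reflection inequalities for general reversible Markov processes

### 4.1. Proofs of Theorems 1.1 and 1.4

Put $Z_i=S_{ih/n}$. Let $\mathcal F_i$ and $\mathcal G_i$ be the completed past and future of $X$ at time $ih/n$. By the Markov property, both sides of (2.1) are conditional laws given $X_{ih/n}$. They are equal, because reflection about the time $ih/n$ preserves the law of $X$ and exchanges the two integrals.

Theorem 2.3 now gives (1.1) with the oscillations restricted to the grid of mesh $h/n$. Let $n$ tend to infinity through powers of $2$. Since $S$ has continuous paths, this proves Theorem 1.1. □

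For Theorem 1.4, let $S^{k,N}$ and $W^N$ be the polygonal interpolations of $S^k$ and $W$ at the times $r/N$. For fixed $N$, the hypothesis gives $S^{k,N}\to W^N$ in law in $C([0,1],\mathbb B)$. Also $W^N\to W$ uniformly, almost surely.

On each cell, $\|S^k-S^{k,N}\|$ is at most the oscillation of $S^k$ on that cell. By (1.1) and the portmanteau theorem, for every $x>0$,

$$\limsup_{k\to\infty}P\Big\{\sup_{0\le s\le1}\|S^k_s-S^{k,N}_s\|>8x\Big\}\le16\,P\Big\{\max_{0\le r<N}\|W_{(r+1)/N}-W_{r/N}\|\ge x\Big\}.$$

The right side tends to $0$ as $N\to\infty$, because $W$ is continuous. These three facts imply that $EF(S^k)\to EF(W)$ for every bounded Lipschitz function $F$ on $C([0,1],\mathbb B)$. □

**Remark 4.1.** Random stopping can be handled even when the limit process has jumps. Suppose that $S_t/b(t)$ converges in law, where $b$ is regularly varying with positive index. By (1.1), for $0<\delta<1$,

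$$P\big\{R[(1-\delta)t,(1+\delta)t]>8\varepsilon b(t)\big\}\le16\,P\big\{\|S_{2\delta t}\|>\varepsilon b(t)\big\}.$$

The right side vanishes when $t\to\infty$ and then $\delta\to0$. Hence $S_{\tau_t}/b(t)$ has the same limit as $S_t/b(t)$, for any random times such that $\tau_t/t\to1$ in probability.

### 4.2. Proof of Corollary 1.5

The condition is necessary, since the law of $t^{-1/2}S_t$ is continuous in $t$ and converges as $t\to\infty$.

For sufficiency, let $\mathcal E(u)=\|(-L)^{1/2}u\|_2^2$ be the Dirichlet form. We use the following theorem of Kipnis and Varadhan [13]. Suppose that $X$ is ergodic and that a real function $\phi\in L^2(\pi)$ satisfies

$$|\pi(\phi u)|\le C\,\mathcal E(u)^{1/2}\quad\text{for all }u\text{ in the domain of }\mathcal E.\tag{4.1}$$

Then $\int_0^t\phi(X_s)\,ds$ differs by $o(\sqrt t)$ in $L^2$ from a square integrable martingale with stationary ergodic increments.

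We check that tightness implies (4.1) for $\phi=\xi(f)$. For real functions of discrete-time chains, a related implication is proved in [5].

Let $T$ be an independent exponential time of mean $t\ge1$, and put

$$w_t(y)=E_y\exp\big(i\theta t^{-1/2}\xi(S_T)\big).$$

The variables $t^{-1/2}\xi(S_T)$, $t\ge1$, are tight. We can therefore fix $\theta>0$ such that $|\pi(w_t)|\ge1/2$ for all $t\ge1$. Duhamel's formula gives

$$(I-tL)w_t=\mathbf 1+i\theta\sqrt t\,\phi\,w_t.\tag{4.2}$$

Multiply by $\overline{w_t}$, integrate and take real parts. Since $|w_t|\le1$, we get $t\,\mathcal E(w_t)\le1$.

Along a sequence $t\to\infty$, the functions $w_t$ converge weak-$*$ in $L^\infty(\pi)$. The limit has zero energy, so by ergodicity it is a constant $c$, and $|c|\ge1/2$. Testing (4.2) against $u$ gives

$$\theta\,|\pi(\phi w_tu)|\le2t^{-1/2}\|u\|_1+\mathcal E(u)^{1/2}.$$

In the limit we obtain (4.1), with $C=2/\theta$.

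Apply the martingale central limit theorem to finitely many functionals $\xi$ at once. The corresponding finite-dimensional distributions of $t^{-1/2}S_{t\cdot}$ converge to Brownian ones. Since the marginals are tight in $\mathbb B$, the law of $t^{-1/2}S_t$ converges to a centered Gaussian measure on $\mathbb B$. For the same reason, the $\mathbb B$-valued finite-dimensional distributions converge to those of the Brownian motion generated by this measure. That process has continuous paths, so Theorem 1.4 applies. □

### 4.3. Proof of Theorem 1.6

*Proof of (1.3).* First fix $g$ and $h$ as in Theorem 3.1. After integrating out $T$, the three expectations in (1.3) are expectations of bounded continuous functionals of the path $S\in C(\mathbb R_+)$. So (1.3) is preserved under convergence in law.

Suppose that $f$ takes finitely many values, all nonzero. Choose increasing finite partitions which generate the $\sigma$-field of $E$, and for which $f$ is measurable. Let $\Pi_n$ be the corresponding conditional expectations in $L^2(\pi)$, and put

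$$L_\delta=\delta^{-1}(P_\delta-I),\qquad L_{\delta,n}=\delta^{-1}(\Pi_nP_\delta\Pi_n-I).$$

On the range of $\Pi_n$, the operator $L_{\delta,n}$ generates a finite-state reversible process, to which Theorem 3.1 applies.

For real $\theta$, the contractions $\exp s(L_{\delta,n}+i\theta M_f)$ converge strongly to $\exp s(L_\delta+i\theta M_f)$ as $n\to\infty$. By the Trotter–Kato theorem, the latter converge strongly to $\exp s(L+i\theta M_f)$ as $\delta\to0$. By the Feynman–Kac formula, the joint characteristic functions of the increments of $S$ converge in both steps. All the paths are $\|f\|_\infty$-Lipschitz, so we have convergence in law in $C(\mathbb R_+)$. Thus (1.3) holds for such $f$.

A general $f$ is a pointwise limit of such functions $f_k$, with $|f_k|\le|f|+1$. The paths then converge locally uniformly, almost surely, and (1.3) follows.

Finally, the three expectations are bounded bilinear or quadratic forms in $g,h\in L^2(0,\infty)$. By density and then monotone convergence, (1.3) extends to all the functions in the statement.

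*Proof of (1.5).* Take $g=h=\mathbf 1_{(0,\infty)}$. Then (1.3) reads

$$E(M-S_T^+)\le\big(ES_T^+\cdot ES_T^-\big)^{1/2}.$$

If $\pi(f)=0$, then $ES_T^+=ES_T^-=\frac12E|S_T|$, which gives (1.5). Optimality was shown in Example 3.2.

*Proof of (1.4).* We may assume that $\varepsilon\le1/10$. Put $\eta=5\varepsilon$ and $g_r=\mathbf 1_{[r,(1+\eta)r]}$. For $a,b>0$, let

$$\kappa(a,b)=\int_0^\infty g_r(a)g_r(b)\,\frac{dr}{r^2}=\frac1{a\vee b}\Big(1+\eta-\frac{a\vee b}{a\wedge b}\Big)_+,$$

and let $\kappa=0$ elsewhere. For $z>0$, the function $a\mapsto\kappa(a,z-a)$ is at most $2\eta/z$. Its support has length at most $\eta z/2$. Its integral is therefore at most $\eta^2$.

Apply (1.3) with $g=h=g_r$, use $\sqrt{uv}\le(u+v)/2$, and integrate against $dr/r^2$. We get

$$E\int_0^M\kappa(a,a-S_T)\,da\le\eta^2/2.$$

Suppose that $|S_T|<\varepsilon M$ and $M/2\le a\le M$. Then $a$ and $a-S_T$ lie in $[0.4M,1.1M]$, and the larger is at most $1+2.5\varepsilon$ times the smaller. Hence $\kappa(a,a-S_T)\ge2\varepsilon/M$, and the integral is at least $\varepsilon$. It follows that

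$$P\{|S_T|<\varepsilon M\}\le\eta^2/(2\varepsilon)=25\varepsilon/2.$$

Adding the same bound for $-f$ gives (1.4). □

### 4.4. Unlimited horizon

A union bound over doubling times turns (1.2) into a bound valid at all times. With a spectral gap, this union bound is sharp up to constants.

**Proposition 4.2.** *Under the standing assumptions, let $t_0>0$, $t_j=2^jt_0$ and $x_j\ge0$. Put $\Sigma=\sum_{j\ge0}P\{\|S_{t_j}\|>x_j\}$. Then*

$$P\{R[0,t_j]>8x_j\text{ for some }j\}\le16\,\Sigma.$$

*If $L$ has a spectral gap $\lambda_1\ge1/t_0$, then also*

$$P\{R[0,2t_j]>x_j\text{ for some }j\}\ge\frac{\Sigma}{\Sigma+4},$$

*where the right side is read as $1$ if $\Sigma=\infty$.*

*Proof.* The first bound follows from (1.1). For the second, let $B_j=\{\|S_{2t_j}-S_{t_j}\|>x_j\}$ and $\alpha_j=P(B_j)$, so that $\sum_j\alpha_j=\Sigma$. For $i<j$, the time intervals defining $B_i$ and $B_j$ are at distance at least $(2^{j-i}-2)t_0$. The Markov property and the spectral gap give

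$$P(B_i\cap B_j)\le\alpha_i\alpha_j+e^{-(2^{j-i}-2)}\sqrt{\alpha_i\alpha_j}.$$

Since $\sum_{m\ge1}e^{-(2^m-2)}<3/2$, the variable $U=\sum_{j\le J}\mathbf 1_{B_j}$ satisfies $EU^2\le(EU)^2+4EU$. By the Cauchy–Schwarz inequality, $P\{U>0\}\ge EU/(EU+4)$. Let $J\to\infty$. □

## Appendix A. Products of matrices and random fields

### A.1. Products of matrices

For an invertible matrix $a$, put $|a|=\log\max(\|a\|,\|a^{-1}\|)$, where $\|\cdot\|$ is the operator norm. Then

$$|ab|\le|a|+|b|,\qquad|a^{-1}|=|a^*|=|a|,\qquad|a^*a|=2|a|.$$

**Proposition A.1.** *Under the standing assumptions, let $f$ take values in the Hermitian matrices of any fixed size. Let $G_0=I$ and $dG_s/ds=G_sf(X_s)$. Then, for all $t>0$ and $x\ge0$,*

$$P\Big\{\sup_{0\le s\le t}|G_s|>18x\Big\}\le40\,P\{|G_t|>x\}.$$

*Proof.* Let $n$ be a power of $2$, and write $G_{i,j}=G_{it/n}^{-1}G_{jt/n}$. Reversing the path between these two times replaces $G_{i,j}$ by its adjoint. So the law of $G_{i,i+m}$ given the past at time $it/n$ equals the law of $G_{i-m,i}^*$ given the future.

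Define good indices and admissible pairs as in Section 2, with $A_j=\{|G_{j,j+n}|>x\}$ and $\alpha=P(A_j)$. Let $(i,l)$ be admissible, and put $a=G_{i-l,i}$ and $b=G_{i,i+l}$. As in Lemma 2.1, there is a matrix $w$ with $|aw|\le x$ and $|w^*b|\le x$. Since $ab=(aw)(b^*w)^{-1}b^*b$, we get

$$2|b|\le|ab|+2x.\tag{A.1}$$

Represent residues modulo $n$ in $\{0,\dots,n-1\}$. Equip them with the pseudometric $D(i,j)=|G_{i,j}|$, and let $\Delta$ be its diameter. Call a residue $\rho$ *good* if $\rho$ and $\rho-n$ are both forward good and backward good. This fails with probability at most $8\alpha$.

Suppose that $\rho$ and $2i-\rho$ are good residues, and choose $l\in\{1,\dots,n\}$ with $i+l\equiv\rho$. Then $(i,l)$ is admissible. Replacing $i+l$ or $i-l$ by its representative changes distances by at most $x$. So (A.1) gives

$$2D(i,\rho)\le D(2i-\rho,\rho)+6x.$$

If $4i-3\rho$ is also good, we may apply this again with $2i-\rho$ in place of $i$. We obtain

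$$4D(i,\rho)\le\Delta+18x.$$

With probability at least $1-40\alpha$, fewer than $n/5$ residues are not good. On this event, choose $i,i'$ with $D(i,i')=\Delta$. Each of

$$\rho,\quad2i-\rho,\quad4i-3\rho,\quad2i'-\rho,\quad4i'-3\rho$$

is a bijective function of $\rho$, so some $\rho$ makes all five good. Then

$$\Delta\le D(i,\rho)+D(i',\rho)\le\Delta/2+9x,$$

that is, $\Delta\le18x$. Let $n\to\infty$. □

### A.2. Random fields

Since Theorem 2.3 holds for every norm, it can be applied in several directions in turn. Let $(\sigma_z)_{z\in\mathbb Z^d}$ be a stationary field with values in $E$, and let $f:E\to\mathbb B$ be measurable. For a box $Q$ with integer vertices, put

$$S(Q)=\int_Qf(\sigma_{[u]})\,du,$$

where $[u]$ is the lattice point nearest to $u$.

**Proposition A.2.** *Suppose that the law of $\sigma$ is invariant under the coordinate reflections. Suppose also that, in each coordinate direction, the configurations on successive hyperplanes form a Markov chain. Then*

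$$P\Big\{\max_{Q'\subset Q}\|S(Q')\|>8^dx\Big\}\le16^d\,P\{\|S(Q)\|>x\},$$

*where $Q'$ runs over the boxes with integer vertices.*

*Proof.* Let $m_k$ be the maximum of $\|S(Q')\|$ over the boxes $Q'\subset Q$ whose sides in the directions $k+1,\dots,d$ are those of $Q$. Thus $m_0=\|S(Q)\|$, and $m_d$ is the maximum in the statement.

Fix $k$. To an integer interval in direction $k$, associate the vector of all the values $S(Q')$ obtained by varying the first $k-1$ sides inside those of $Q$. Equip such vectors with the maximum norm. This defines a sum of the type in Example 2.4, with half weights, along the reversible chain of hyperplane configurations. Theorem 2.3 with $N=1$ gives

$$P\{m_k>8y\}\le16\,P\{m_{k-1}>y\}\qquad\text{for all }y\ge0.$$

Iterate over $k$. □

By the global Markov property [7], the hypotheses hold for the plus state of the nearest-neighbour ferromagnetic Ising model at every temperature, including the critical one.
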